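# Communication Rounds in Decentralized Online Optimization with Partly Adversarial, Fully Observed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For $T$ rounds, each of $n$ nodes suffers a convex Lipschitz loss in dimension $d$. An adversarial function has weight $\beta\le1/2$ in this loss, and a random function with a common, fixed mean has weight $1-\beta$. Isolated nodes achieve total static regret $O(n\sqrt T)$, and decentralized online gradient improves on this by communicating in every round. We determine how many communication rounds are needed for regret $\alpha n\sqrt T$. We assume that nodes observe their whole loss functions, that messages are unrestricted, that $T$ is large, and that $\beta+n^{-1/2}\lesssim\alpha\lesssim(\log 2n)^{-1/2}$.

Against an oblivious adversary the answer is $d/\alpha^2$, up to logarithmic factors in $n$ and $T$. Against an adversary that sees the current predictions, with a smooth common mean, it is $\Theta(\beta^2T/\alpha^2)$, already for $d=1$. Both lower bounds cover randomized and event-triggered protocols. The bounds extend to dynamic regret, where the oblivious upper bound needs a larger $\alpha$ and loses a factor $d$. The oblivious algorithm cancels local noise by multiplying each observed loss by a random complex number.

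## 1 Notations and assumptions

We use the model of the manuscript *Decentralized Online Optimization* [DOO, 2018]. Let $\mathcal X$ be a convex body in the unit ball of $\mathbb R^d$. In round $t\in[T]$, node $i\in[n]$ predicts $\mathbf x_{i,t}\in\mathcal X$ and pays $f_{i,t}(\mathbf x_{i,t})$, where

$$f_{i,t}(\mathbf x)=\beta g_{i,t}(\mathbf x)+(1-\beta)h(\mathbf x;\xi_{i,t}).$$

The dynamic regret of an algorithm $A$ against a reference path in $\mathcal X$ is

$$\mathcal R_T^A=\mathbb E\sum_{i=1}^n\sum_{t=1}^T\big(f_{i,t}(\mathbf x_{i,t})-f_{i,t}(\mathbf x_t^*)\big),\qquad \sum_{t<T}\|\mathbf x^*_{t+1}-\mathbf x^*_t\|\le D.$$

Throughout, $0<\beta\le 1/2$, $T\ge2$ and $D\le T$. We put

$$S=1+\lfloor D/2\rfloor,\qquad \varepsilon=\beta+n^{-1/2}.$$

The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such constants.

**Assumption 1.**

- *All $g_{i,t}$ and $h(\cdot;\xi)$ are differentiable and $1$-Lipschitz, and every $f_{i,t}$ is convex.*
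- *The samples $\xi_{i,t}\sim D_{i,t}$ are independent. Their laws are unknown and may differ, but $h=\mathbb E\,h(\cdot;\xi_{i,t})$ is the same function for all $i,t$.*
- *After predicting, node $i$ observes the function $f_{i,t}$, though not its two parts.*

The Lipschitz condition is stronger than the second-moment condition of [DOO, 2018]. That manuscript also writes $h_t$, but its proof telescopes $h_t(\bar{\mathbf x}_t)-h_t(\bar{\mathbf x}_{t+1})$, which needs a fixed mean. Some restriction is necessary: $h_t(x)=\pm x$ with random signs forces regret $\Omega(n\sqrt T)$ under any amount of communication.

**Adversaries.** Every adversary fixes $h$, the laws $D_{i,t}$ and the reference path in advance. An *oblivious* adversary also fixes all $g_{i,t}$. An *adaptive* adversary chooses $g_{i,t}$ after seeing the past and the predictions of round $t$, but before the samples of round $t$ are drawn. For a deterministic algorithm, the past already determines these predictions.

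**Communication.** After each round, any node may send messages of any size to any nodes. It may decide whether to do so from everything it knows, including private and shared randomness. A round followed by at least one message is a *communication round*. An algorithm has *budget* $Q$ if it uses at most $Q$ such rounds in expectation against every adversary of the kind considered. Lower bounds in this model hold on every network.

Running online gradient descent separately at each node gives regret $O(n\sqrt{ST})$ with budget $0$ [Zinkevich, 2003]. Corollary 1 of [DOO, 2018] states the bound $\sqrt{(1+n\beta)nDT}$ for decentralized online gradient (DOG). This saves a factor $\sqrt{\beta+1/n}$ with budget $T$. We ask how far that budget can be reduced.

## 2 Lower bounds

**Theorem 1.** *Let $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$, and suppose that $m=\lceil 800Q\rceil+dS\le T$. For every algorithm $A$ with budget $Q$, there is an oblivious adversary satisfying Assumption 1 such that*

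$$\mathcal R_T^A\ge c\,nS\sqrt d\,\min\left\{\frac{\beta T}{m},\ \sqrt{\frac{T}{m\log 2n}}\right\}.$$

*Its losses are linear, $h=0$, and its noise laws vary with time.*

**Theorem 2.** *Let $\mathcal X$ be the unit ball, in any dimension $d\ge1$. For every algorithm $A$ with budget $Q$, there is an adaptive adversary satisfying Assumption 1 such that*

$$\mathcal R_T^A\ge c\,n\sqrt{ST}\,\min\left\{1,\ \beta\sqrt{\frac{T}{Q+S}}\right\}.$$

*Its losses are linear, $h=0$, and the noise is i.i.d. with a known law. The conclusion also holds if $A$ is only required to deliver at most $nQ$ point-to-point messages in expectation.*

## 3 Algorithm

Between communication rounds, a node must follow the adversary using only its own noisy losses. We cancel the effect of this noise in expectation.

Let $\omega=2e^{\mathrm i\varphi}$, where $\varphi\in[0,2\pi]$ has density $(1+\cos\varphi)/(2\pi)$. Then $\mathbb E\omega=1$, $\mathbb E\omega^k=0$ for $k\ge2$, and $\mathbb E|\omega-1|^2=3$. Every $\Phi$ holomorphic near the disc $|z|\le2$ therefore satisfies

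$$\mathbb E\,\Phi(\omega)=\Phi(0)+\Phi'(0).\tag{1}$$

So a holomorphic function of $\omega y$ becomes affine in $y$ after averaging over $\omega$. It then depends on a random loss $y$ only through its mean.

We apply this to exponential weights on a probability space $(\Omega,\pi)$ with rate $\lambda>0$. Write $\nu(\psi)=\int\psi\,d\nu$. For a bounded complex function $F$, define

$$\mu_F=\frac{e^{-\lambda F}\pi}{\pi(e^{-\lambda F})},\qquad \Lambda(F)=-\frac1\lambda\log\big|\pi(e^{-\lambda F})\big|.$$

Let $[\mu_F]$ be the positive part of $\operatorname{Re}\mu_F$, normalized to have mass one. If $\pi(e^{-\lambda F})=0$, put $[\mu_F]=\pi$.

**Algorithm 1** CEW: Complex Exponential Weights.

**Require:** A prior $\pi$, a rate $\lambda$, a block length $K\in[T]$, and real baseline functions $b_{i,t}$ known to node $i$ before round $t$.

1. Set $Z=0$.
2. **For** each successive block $I$ of $K$ rounds (the last may be shorter):
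   1. Every node $i$ sets $F_i=Z$.
   2. **For** $t\in I$, every node $i$:
      - outputs the distribution $p_{i,t}=[\mu_{F_i+b_{i,t}}]$;
      - receives a real loss function $y_{i,t}$ and draws a fresh copy $\omega_{i,t}$ of $\omega$;
      - sets $F_i\leftarrow F_i+b_{i,t}+\omega_{i,t}(y_{i,t}-b_{i,t})$.
   3. The nodes communicate and set $Z\leftarrow Z+\frac1n\sum_i\sum_{t\in I}y_{i,t}$. The last such update is needed only in the analysis.

**Theorem 3.** *Under Assumption 1, for every $K\in[T]$ there are algorithms built from Algorithm 1, with budget $1+T/K$, that satisfy the following against every oblivious adversary.*

*(a) If $D=0$, then*

$$\mathcal R_T\lesssim n\varepsilon\sqrt T+n\sqrt{dK\log^3T}.$$

*(b) For any given $D$,*

$$\mathcal R_T\lesssim n\varepsilon\sqrt{dST\log^3T}+ndS\sqrt K\log^4T.$$

Theorem 3 needs no smoothness constant. Against adaptive adversaries, ordinary mini-batching in the style of Dekel et al. [2012] matches Theorem 2 over long horizons.

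**Theorem 4.** *Use Assumption 1, and let $h$ have $L$-Lipschitz gradients. Projected gradient descent on blocks of $K$ rounds has budget $T/K$, and against every adaptive adversary it satisfies*

$$\mathcal R_T\lesssim n\big(\beta\sqrt K+n^{-1/2}\big)\sqrt{ST}+n(1+L)KS.$$

Let $Q_{\rm obl}(\alpha)$ be the infimum of the budgets with which $\mathcal R_T\le\alpha n\sqrt{ST}$ can be guaranteed on every $\mathcal X$, against oblivious adversaries under Assumption 1. Define $Q_{\rm ad}(\alpha)$ likewise for adaptive adversaries whose $h$ has $L$-Lipschitz gradients.

**Corollary 1.** *Let $C\varepsilon\le\alpha\le c/\sqrt{\log 2n}$ and $T\ge Cd^2S\beta^{-4}\log^8T$. If $D=0$, then*

$$\frac{d}{\alpha^2\log 2n}\lesssim Q_{\rm obl}(\alpha)\lesssim\frac{d\log^3T}{\alpha^2}.$$

*For general $D$, if also $\alpha\ge C\varepsilon\sqrt{d\log^3T}$, then*

$$\frac{dS}{\alpha^2\log 2n}\lesssim Q_{\rm obl}(\alpha)\lesssim\frac{d^2S\log^8T}{\alpha^2}.$$

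**Corollary 2.** *Let $C\varepsilon\le\alpha\le c$ and $T\ge C(1+L)^2S\beta^{-4}$. Then $Q_{\rm ad}(\alpha)=\Theta(\beta^2T/\alpha^2)$.*

For example, take $D=0$, $1/n\le\beta\le c/\log 2n$ and large $T$. The saving $\alpha\asymp\sqrt\beta$ stated for DOG then takes $d/\beta$ communication rounds, up to logarithms, against an oblivious adversary. It takes $\Theta(\beta T)$ rounds against an adaptive one.

**Scope.** The upper bounds use exact averaging. On a connected graph of diameter $\Delta$, one can replace each average by $\Delta$ rounds of flooding and discard the losses observed meanwhile. A budget $Q$ becomes $\Delta Q$, and the regret grows by at most $2n\Delta Q$. Theorem 3 does not bound computation or message size, and it does not cover feedback consisting of a single gradient. The factor $d$ between the dynamic bounds of Corollary 1 remains open.

**Earlier work.** Zhao et al. [2019] separate the adversarial and stochastic parts of the regret of DOG, with communication in every round. Patel et al. [2023] study our static regret under intermittent communication. They show that collaboration does not help for fully adversarial losses with exact gradients, and that it can help with bandit feedback.

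When each prediction is instead charged the network's average loss, Wan et al. [2022] prove polynomial lower bounds on the number of rounds. For that regret, Sahu et al. [2026] retain a speedup with $O((nT)^{3/4})$ rounds, using stochastic gradients of smooth, mildly varying losses. Kanade et al. [2012] treat oblivious and adaptive adversaries for experts with one active node per round, and their communication bounds are linear in $T$ for fixed $n$. We know of no earlier polylogarithmic upper bound, or matching lower bounds, for the present model.

Several ingredients come from elsewhere. Complex pseudo-errors are used to correct measurement error by Novick and Stefanski [2002]. The adversary of Theorem 2 plays the unpredictable part of a hidden sign, as the insider of Kyle [1985] does. Regularized Gibbs measures are used for convex optimization by Gopi et al. [2022], and the tree in Theorem 3(b) is algorithmic chaining [Cesa-Bianchi et al., 2017].

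## Appendix

### Proof to Theorem 1

*Construction.* Use $m$ blocks of $B=\lfloor T/m\rfloor$ rounds, with zero losses afterwards. Put

$$p=\frac{dS}{2m}\le\frac12,\qquad \theta=\min\left\{\beta,\frac1{4\sqrt{B\log 50n}}\right\}.$$

Before the game, draw independent variables $\chi_k\sim\mathrm{Bernoulli}(p)$ and uniform signs $s_k$ for $k\in[m]$. Let $N_k=\sum_{l<k}\chi_l$. Block $k$ is *live* if $N_k<dS$, and *active* if also $\chi_k=1$. Losses vanish in blocks that are not live.

A live block uses the coordinate $j=1+(N_k\bmod d)$ and the losses $f_{i,t}(\mathbf x)=\zeta_{i,t}x_j/4$. Here the $\zeta_{i,t}$ are independent signs with mean $\theta\chi_ks_k$. Assumption 1 holds with

$$g_{i,t}(\mathbf x)=\frac{\theta\chi_ks_k}{4\beta}x_j,\qquad h(\mathbf x;\xi)=\langle\xi,\mathbf x\rangle,\qquad \xi_{i,t}=\frac{\zeta_{i,t}-\theta\chi_ks_k}{4(1-\beta)}\mathbf e_j.$$

Group the live blocks into at most $S$ epochs according to $\lfloor N_k/d\rfloor$. Within an epoch, each coordinate belongs to at most one active block $k$. Set that coordinate of the reference point to $-s_k/\sqrt d$ throughout the epoch, and set unused coordinates to $0$. Keep the last reference point until the end. The path has length at most $2(S-1)\le D$.

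Inactive blocks have zero expected regret. In an active block, the pair $(i,t)$ contributes the expectation of

$$\frac{\theta}{4\sqrt d}\big(1+s_k\sqrt d\,(\mathbf x_{i,t})_j\big)\ge0.\tag{2}$$

*One live block.* Condition on the algorithm's randomness and on everything belonging to earlier blocks. Let $P_0,P_+,P_-$ be the laws of the block when $\chi_ks_k=0,1,-1$.

Consider the *isolated run* of node $i$, in which it sees its own losses but hears no message during the block. Let $\tilde{\mathbf x}_{i,t}$ be its prediction in this run, and let $E_i$ be the event that it sends a message. Both depend only on its own samples. The real block contains a communication round exactly when $E=\bigcup_iE_i$ occurs. Outside $E$, we have $\mathbf x_{i,t}=\tilde{\mathbf x}_{i,t}$.

Call the block *quiet* if $P_0(E)\le1/100$. In a quiet block, independence gives

$$\sum_iP_0(E_i)\le-\log(1-P_0(E))\le0.02.$$

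The likelihood ratio $dP_\pm/dP_0$ of one node's samples is at most $\exp(\pm\theta\sum_t\zeta_{i,t})$. By Hoeffding's inequality, outside an event of $P_\pm$-probability $1/(50n)$ it is at most

$$\exp\big(\theta^2B+\theta\sqrt{2B\log 50n}\big)\le e.$$

Hence $P_\pm(E)\le0.02e+0.02<0.08$.

Pinsker's inequality, applied through $P_0$, bounds the total variation distance between one node's samples under $P_+$ and $P_-$ by $\sqrt{2B\theta^2}<0.18$. In a quiet block, therefore,

$$\mathbb E\big[s_k\sqrt d\,(\mathbf x_{i,t})_j\mid\chi_k=1\big]\ge-0.18-2(0.08)>-\tfrac12.$$

By (2), a quiet live block has conditional expected regret at least $pnB\theta/(8\sqrt d)$.

*Counting blocks.* By Markov's inequality, each block is live with probability at least $1/2$. A live block that is not quiet contains a communication round with conditional probability at least $(1-p)/100\ge1/200$. The expected number of quiet live blocks is thus at least $m/2-200Q\ge m/4$. Averaged over $(\chi,s)$, the regret is at least

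$$\frac m4\cdot\frac{pnB\theta}{8\sqrt d}=\frac{nS\sqrt d\,B\theta}{64}.$$

Some fixed $(\chi,s)$ attains this value, and $B\ge T/(2m)$. ∎

### Proof to Theorem 2

*Construction.* Only the first coordinate is used, and we denote it by $x$. Put

$$B=\max\left\{1,\left\lfloor\min\left\{\frac1{160\beta^2},\frac{T}{100(Q+S)}\right\}\right\rfloor\right\}.$$

Let $m$ be the largest odd integer with $SmB\le T$, so that $m\ge T/(3SB)$. Use $S$ epochs, each made of $m$ blocks of $B$ rounds, and set $g_{i,t}=0$ afterwards.

Draw an independent uniform sign $s_k$ for every block. The reference point of an epoch is minus the majority of its signs, so the path has length at most $D$. Let $h(x;\xi)=\xi x$, where $\xi$ has density $u(z)=\cos^2(\pi z/2)$ on $[-1,1]$. In block $k$, let

$$g_{i,t}(x)=\gamma_{i,t}x,\qquad \gamma_{i,t}=\tfrac12\big(s_k-\phi_{i,t}(x_{i,t},s_{<k})\big),$$

where $\phi_{i,t}(x_{i,t},s_{<k})=\mathbb E[s_k\mid x_{i,t},s_{<k}]$, in a version with values in $[-1,1]$. The joint law of $x_{i,t}$ and the signs depends only on the rules for earlier rounds. This defines the functions $\phi_{i,t}$ recursively. For each fixed sign vector, the result is an adaptive adversary.

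*Regret of one prediction.* Let $\rho_k$ be the probability, given $s_{<k}$, that the other $m-1$ signs of the epoch sum to zero. Given $s_{\le k}$, the expected majority equals $\rho_ks_k$ plus a function of $s_{<k}$. Later signs are independent of $(\gamma_{i,t},s_{\le k})$, and $\mathbb E[\gamma_{i,t}\mid x_{i,t},s_{<k}]=0$. So the pair $(i,t)$ contributes

$$\beta\,\mathbb E[\gamma_{i,t}(x_{i,t}-x_t^*)]=\beta\,\mathbb E[\rho_ks_k\gamma_{i,t}]=\frac\beta2\,\mathbb E\big[\rho_k(1-\phi_{i,t}^2)\big]\ge0.\tag{3}$$

*Information of an isolated node.* Condition on the algorithm's randomness, on earlier blocks and on $s_k$. Divide the slopes observed by node $i$ by $1-\beta$. Given its earlier observations, each rescaled slope has a law that is a mixture of translates of $u$ by at most $2\beta$.

Since $\int((\sqrt u)')^2=\pi^2/4$, every such translate $u_1$ satisfies

$$\int\sqrt{uu_1}=1-\tfrac12\|\sqrt u-\sqrt{u_1}\|_2^2\ge1-5\beta^2.$$

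By concavity, the same bound holds for mixtures. Node $i$ sees at most $B-1$ slopes of the block before predicting. Integrating them out from last to first, their Hellinger affinity with i.i.d. samples from $u$ is at least $1-5(B-1)\beta^2\ge31/32$. Their total variation distance from such samples is then at most $1/4$. The distance between their laws for $s_k=1$ and $s_k=-1$ is at most $1/2$.

Let $M_{i,k}$ be the event that node $i$ receives a message after some round of block $k$ other than the last. Outside $M_{i,k}$, its prediction equals the prediction $\tilde x_{i,t}$ computed from its observed slopes with no messages during the block. Therefore

$$\begin{aligned}\mathbb E[\phi_{i,t}^2\mid s_{<k}]&=\mathbb E[s_k\phi_{i,t}(x_{i,t},s_{<k})\mid s_{<k}]\\&\le\mathbb E[s_k\phi_{i,t}(\tilde x_{i,t},s_{<k})\mid s_{<k}]+2\Pr(M_{i,k}\mid s_{<k})\\&\le\tfrac12+2\Pr(M_{i,k}\mid s_{<k}).\end{aligned}\tag{4}$$

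*Summation.* Keep only the first $(m+1)/2$ blocks of each epoch. For these, the usual bounds on central binomial coefficients give $\mathbb E\rho_k\ge1/\sqrt{2m}$ and $\rho_k\le\sqrt{2/m}$. Put $Q'=\frac1n\sum_{i,k}\Pr(M_{i,k})$. Under either hypothesis on communication, $Q'\le Q$. By (3) and (4), the regret averaged over the signs is at least

$$\frac{\beta Bn}{2\sqrt{2m}}\left(\frac{Sm}4-4Q'\right).$$

If $B=1$, then $Q'=0$. If $B>1$, then $Sm\ge T/(3B)\ge32Q$. In both cases the bound is at least

$$\frac{\beta BnS\sqrt m}{16\sqrt2}\ge\frac{\beta n\sqrt{SBT}}{40}.$$

Some fixed sign vector attains it. Substituting $B$ proves the theorem. ∎

### Proof to Theorem 3

Both parts use Lemma 1 below. A real function $\psi$ is called *$v$-sub-Gaussian under $\nu$* if $\nu(e^{\theta\tilde\psi})\le e^{\theta^2v/2}$ for all real $\theta$, where $\tilde\psi=\psi-\nu(\psi)$. We put $c_0=10^{-8}$.

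**Part (a).** We may assume $d\le T^2$, since the regret never exceeds $2nT$. In round $1$, predict arbitrarily and communicate $b=\frac1n\sum_if_{i,1}$. On the remaining rounds, run Algorithm 1 with

$$\Omega=\mathcal X,\quad \pi\propto e^{-\|\mathbf x\|^2/(2v)},\quad v=\frac1{d\log T},\quad y_{i,t}=f_{i,t},\quad b_{i,t}=b,$$

$$\lambda=\frac\eta v,\qquad \eta=\min\left\{\frac1{\varepsilon\sqrt T},\sqrt{\frac{c_0}{dK\log^3T}}\right\}.$$

Predict the mean of $p_{i,t}$. By convexity, its loss is at most $p_{i,t}(f_{i,t})$.

Condition on round $1$. Lemma 3 gives the sub-Gaussian hypothesis of Lemma 1, and its numerical hypotheses follow from the choice of $\eta$. The measures $\nu_{i,t}$ of Lemma 1 do not depend on round $1$. At each fixed point, averaging over round $1$ gives

$$\mathbb E\|\nabla(a_{i,t}-b)\|^2\le4\beta^2+1/n,\qquad a_{i,t}=\mathbb Ef_{i,t}.$$

So Lemma 3 yields $\mathbb E\operatorname{Var}_{\nu_{i,t}}(a_{i,t}-b)\le4v\varepsilon^2$.

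The set $\mathbf x^*+(\mathcal X-\mathbf x^*)/T$ has prior mass at least $T^{-d}e^{-1/(2v)}=T^{-3d/2}$. On this set, the final value $Z_{\rm end}$ of $Z$ is at most $Z_{\rm end}(\mathbf x^*)+2$. Hence

$$\Lambda(Z_{\rm end})\le Z_{\rm end}(\mathbf x^*)+2+\frac3{2\eta}.$$

Lemma 1 now gives $\mathcal R_T/n\lesssim1+1/\eta+\eta\varepsilon^2T$, which proves (a).

**Part (b).** Let $W=\lceil d\log T\rceil$ and $\ell=\lceil\log_2T\rceil$. We may assume $W<T$. Predict arbitrarily for $W$ rounds, and then communicate the average $\hat f$ of the $nW$ observed losses.

Let $\mathcal N\subset\mathcal X$ be a $2^{-\ell}$-net with $\log|\mathcal N|\lesssim d\log T$. Let $M$ be the largest Lipschitz constant on $\mathcal N$ of the functions $\mathbb Ef_{i,t}-\hat f$. Their adversarial parts contribute at most $2\beta$. Their common noise part has difference quotients that are averages of $nW$ bounded, independent, centered variables. Hoeffding's inequality and a union bound over pairs of net points give

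$$\mathbb EM^2\lesssim\beta^2+\frac{\log(2|\mathcal N|)}{nW}\lesssim\varepsilon^2.\tag{5}$$

*A tree of paths.* For $j\in[\ell]$, let $\mathcal P_j$ be the set of paths in $\mathcal N$ with at most $2^jD$ switches. Then

$$1+\log|\mathcal P_j|\le H_j:=C(1+2^jD)d\log T.$$

Fix a constant path $w^0$ in $\mathcal N$. The vertices of the tree are the chains $(w^0,\dots,w^j)$, $0\le j\le\ell$, in which $w^k\in\mathcal P_k$ and $\max_t\|w^k_t-w_t^{k-1}\|\le6\cdot2^{-k}$ for $1\le k\le j$. A chain of depth less than $\ell$ always has a child, obtained by repeating its last path.

The reference path determines a branch. To obtain $w^j$, start an anchor at $\mathbf x_1^*$, move it to $\mathbf x_t^*$ whenever their distance exceeds $2^{-j}$, and round it to $\mathcal N$. This path has at most $2^jD$ switches and stays within $2^{1-j}$ of $\mathbf x_t^*$. These paths therefore form a chain.

*The algorithm.* After each round, node $i$ draws $J_{i,t}$ uniformly from $[\ell]$ and forms

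$$f^j_{i,t}=\hat f+\ell\,\mathbf 1\{J_{i,t}=j\}(f_{i,t}-\hat f),\qquad j\in[\ell].$$

Each vertex $e$ supplies a distribution $P^e_{i,t}$ on $\mathcal N$. A leaf supplies the point mass at $w_t^\ell$. A vertex of depth $j-1$ runs its own copy of Algorithm 1 on its children $e'$, with the uniform prior, a rate $\lambda_j$, and

$$y_{i,t}(e')=P^{e'}_{i,t}(f^j_{i,t}),\qquad b_{i,t}(e')=P^{e'}_{i,t}(\hat f).$$

It supplies $P^e_{i,t}=\sum_{e'}p_{i,t}(e')P^{e'}_{i,t}$. Node $i$ predicts the mean of the root's distribution. All copies communicate in the same rounds.

*One edge.* Fix a vertex $e$ of depth $j-1$. Condition on the following:

- the first $W$ rounds;
- all multipliers used at depths at least $j$;
- the set of pairs $(i,t)$ with $J_{i,t}>j$, together with $J_{i,t}$ and $f_{i,t}$ for those pairs.

The children's distributions, and hence the baselines, are now deterministic. The $y_{i,t}$ are independent, and their means satisfy

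$$(a_{i,t}-b_{i,t})(e')=\frac\ell j\,\mathbf 1\{J_{i,t}\le j\}\,P^{e'}_{i,t}(\mathbb Ef_{i,t}-\hat f).$$

All the children's distributions are supported within $r_j=12\cdot2^{-j}$ of $w_t^{j-1}$. So this function has variance at most $\ell^2r_j^2M^2$ under any probability measure.

Since $f^j_{i,t}$ is $2\ell$-Lipschitz, both $y_{i,t}$ and $b_{i,t}$ have oscillation at most $4\ell r_j$. By Hoeffding's lemma, they are $v_j$-sub-Gaussian under any probability measure, with $v_j=4\ell^2r_j^2$. Lemma 1 thus applies with

$$\lambda_j=\frac1{\sqrt{v_j}}\min\left\{\frac{\sqrt{H_j}}{\varepsilon\sqrt T},\frac{\sqrt{c_0}}{\sqrt K\log T}\right\}.$$

For every child $e'$, we have $\Lambda(Z_{\rm end})\le Z_{\rm end}(e')+H_j/\lambda_j$. Removing the conditioning and using (5), we get

$$\frac1n\mathbb E\sum_{i,\,t>W}\big(P^e_{i,t}-P^{e'}_{i,t}\big)(f^j_{i,t})\lesssim\frac{H_j}{\lambda_j}+\lambda_jv_j\varepsilon^2T\lesssim\ell r_j\big(\varepsilon\sqrt{H_jT}+H_j\sqrt K\log T\big).$$

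Both distributions are determined before $J_{i,t}$ is drawn. We may therefore replace $f^j_{i,t}$ by $f_{i,t}$ on the left.

Now sum along the branch of the reference path. The left sides telescope, and

$$\sum_jr_j\sqrt{H_j}\lesssim\sqrt{dS\log T},\qquad \sum_jr_jH_j\lesssim dS\log^2T.$$

The leaf loses at most $2^{1-\ell}T\le2$ per node against the reference path. The first $W$ rounds cost at most $2W$ per node. This proves (b). ∎

### Proof to Theorem 4

All nodes predict the same point $\mathbf x_k$ throughout block $k$. They average their $nK$ gradients to obtain $\mathbf v_k$, and set $\mathbf x_{k+1}=\Pi_{\mathcal X}(\mathbf x_k-\eta\mathbf v_k)$ with $\eta\le1/(2L)$.

Put $H=(1-\beta)h$. Then $\mathbf v_k=\nabla H(\mathbf x_k)+\boldsymbol\delta_k$, where $\mathbb E\|\boldsymbol\delta_k\|^2\le2\beta^2+2/(nK)$. Let $\mathbf u_k$ be the reference point at the start of the block, and let

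$$\Gamma_k=\frac{\|\mathbf x_k-\mathbf u_k\|^2-\|\mathbf x_{k+1}-\mathbf u_k\|^2}{2\eta}.$$

We have

$$\begin{aligned}\langle\mathbf v_k,\mathbf x_k-\mathbf u_k\rangle&\overset{①}{\le}\Gamma_k+\langle\mathbf v_k,\mathbf x_k-\mathbf x_{k+1}\rangle-\frac{\|\mathbf x_k-\mathbf x_{k+1}\|^2}{2\eta}\\&\overset{②}{\le}\Gamma_k+H(\mathbf x_k)-H(\mathbf x_{k+1})+\eta\|\boldsymbol\delta_k\|^2.\end{aligned}$$

Here ① is the optimality condition of the projection, and ② uses smoothness and Young's inequality.

The $H$ terms telescope, as in [DOO, 2018], and $\sum_k\Gamma_k\le(2+2D)/\eta$. Movement of the reference point inside blocks and a final incomplete block together cost at most $nK(D+2)$. By convexity,

$$\mathcal R_T/n\lesssim KS/\eta+\eta T\big(\beta^2+1/(nK)\big)+KS.$$

Optimizing over $\eta\le1/(2L)$ proves the claim. ∎

### Proof to Corollaries 1 and 2

For the lower bounds of Corollary 1, take $Q=c_1dS/(\alpha^2\log 2n)$. The hypotheses give $Q\ge dS$, so $m\asymp Q$, and they give $T\ge m/\beta^2$. Theorem 1 forces regret at least a constant times $\alpha n\sqrt{ST/c_1}$. This exceeds the target when $c_1$ is small.

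For the upper bounds, use Theorem 3(a) with $K=\lfloor c\alpha^2T/(d\log^3T)\rfloor$, and Theorem 3(b) with $K=\lfloor c\alpha^2T/(d^2S\log^8T)\rfloor$. Both values are at least $1$.

For Corollary 2, Theorem 2 forces $Q+S\gtrsim\beta^2T/\alpha^2$, and the condition on $T$ absorbs $S$. Theorem 4 with $K=\lfloor c\alpha^2/\beta^2\rfloor\ge1$ gives the upper bound. ∎

### Lemmas

**Lemma 1.** *Run Algorithm 1 for at most $T$ rounds, with deterministic baselines and independent losses $y_{i,t}$ of means $a_{i,t}$. Call $\mu_F$ admissible if $F$ is a nonnegative combination of the $a_{i,t}$ and of possible values of the $y_{i,t}$. Suppose that:*

- *every baseline and every possible loss has oscillation at most $T/\lambda$;*
- *each of them is $v$-sub-Gaussian under every admissible measure;*
- *$\lambda^2vK\log^2T\le c_0$.*

*Then*

$$\frac1n\mathbb E\sum_{i,t}p_{i,t}(y_{i,t})\le\mathbb E\Lambda(Z_{\rm end})+\frac C\lambda+\frac{8\lambda vT}n+\frac{6\lambda}n\sum_{i,t}\mathbb E\operatorname{Var}_{\nu_{i,t}}(a_{i,t}-b_{i,t}).$$

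*Here $\nu_{i,t}=\mu_{Z+\sum_{s\in I}a_{i,s}}$, where $I$ is the block containing $t$ and $Z$ is taken at the start of $I$.*

*Proof.* Rescale so that $\lambda=1$. Subtract from each loss and baseline its value at a fixed point of $\Omega$. This leaves the outputs unchanged and shifts both sides equally. All these functions are now bounded by $T$.

Fix a block $I$ and a node, condition on $Z$, and drop the node's index. Write

$$Y_s=b_s+\omega_s(y_s-b_s),\qquad \bar Y_s=b_s+\omega_s(a_s-b_s).$$

Both have mean $a_s$.

*Step 1: a zero-free region.* A *mixed sum* is a function $F=Z+\sum_{s\in J}X_s$, for a fixed $J\subseteq I$ and fixed choices $X_s\in\{Y_s,\bar Y_s\}$. For such a sum, put

$$F_0=Z+\sum_{s\in J}a_s,\qquad \nu=\mu_{F_0},\qquad U=F-F_0,\qquad \kappa=100\log T.$$

Tildes denote centering under $\nu$.

By Jensen's inequality, the $v$-sub-Gaussian functions form a symmetric convex set, which also contains every $a_s$. Each $X_s-a_s$ combines $y_s,a_s,b_s$ with coefficients of total modulus at most $6$. So the four functions $\pm\operatorname{Re}(X_s-a_s)\pm\operatorname{Im}(X_s-a_s)$ are $144v$-sub-Gaussian.

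We have $K(2\kappa)^2\cdot144v\le1/4$, and $e^{|z|}\le\sum_{\pm,\pm}e^{\pm\operatorname{Re}z\pm\operatorname{Im}z}$. Lemma 2 therefore gives

$$\mathbb E\,\nu(e^{2\kappa|\tilde U|})\le4e^{1/2}<7.$$

Call $F$ *good* if $\nu(e^{2\kappa|\tilde U|})\le T^3$. This fails with probability at most $7T^{-3}$.

Suppose that $F$ is good. Let $\psi=\tau b_t+z(y-b_t)$, where $\tau\in[0,1]$, $|z|\le2$, and $y$ is either $a_t$ or a possible value of $y_t$. The sub-Gaussian bound gives $\nu(e^{2\kappa|\tilde\psi|})\le4e^{1/8}<5$. Put $V=U+\psi$ and $\mathcal B=\{|\tilde V|>0.1\}$. By the Cauchy–Schwarz inequality,

$$\nu(e^{|\tilde V|}\mathbf 1_{\mathcal B})\le e^{-(\kappa-1)/10}\,\nu(e^{\kappa|\tilde V|})\le e^{0.1}T^{-10}\sqrt{5T^3}\le T^{-7}.$$

Let $q=\nu(e^{-\tilde V})$. Since $\nu(\tilde V)=0$, Taylor's formula gives

$$|q-1|\le\nu(|\tilde V|^2\mathbf 1_{\mathcal B^c})+T^{-7}\le0.02.$$

In particular, $\pi(e^{-F-\psi})\ne0$, and

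$$\begin{aligned}\Lambda(F+\psi)&=\Lambda(F_0)+\operatorname{Re}\nu(V)-\log|q|\\&\le\Lambda(F_0)+\operatorname{Re}\nu(V)+2\nu(|\tilde V|^2)+2T^{-7}.\end{aligned}\tag{6}$$

The measure $\mu=\mu_{F+\psi}$ has density $w=e^{-\tilde V}/q$ with respect to $\nu$. Outside $\mathcal B$ we have $|\arg w|<\pi/4$. Also $\nu(|w|\mathbf 1_{\mathcal B})\le2T^{-7}$ and $\nu(|w|)\le2$. The negative part of $\operatorname{Re}\mu$ thus has mass at most $2T^{-7}$, so

$$\|[\mu]-\operatorname{Re}\mu\|_1\le4T^{-7}.\tag{7}$$

Moreover, $\operatorname{Re}(w(x)w(x'))\ge0$ when $x,x'\notin\mathcal B$. Hence

$$\operatorname{Re}\big(\mu(b_t^2)-\mu(b_t)^2\big)=\tfrac12\operatorname{Re}\iint(b_t(x)-b_t(x'))^2\,d\mu(x)\,d\mu(x')\ge-16T^{-5}.\tag{8}$$

The entire function $z\mapsto\pi(e^{-F-b_t-z(y-b_t)})$ has no zero in $|z|\le2$, so it has a holomorphic logarithm near that disc. Applying (1) and taking real parts gives

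$$\mathbb E_\omega\Lambda\big(F+b_t+\omega(y-b_t)\big)=\Lambda(F+b_t)+\operatorname{Re}\mu_{F+b_t}(y-b_t).\tag{9}$$

To handle sums that are not good, put $\hat\Lambda=\min\{\Lambda,11T^2\}$. We always have $\|F_0\|_\infty\le T^2$ and $\|V\|_\infty\le9T^2$, so $|\hat\Lambda(F+\psi)|\le11T^2$. For good $F$, the equality in (6) shows that $\hat\Lambda(F+\psi)=\Lambda(F+\psi)$. In each estimate below, failure of goodness therefore costs $O(T^2\cdot T^{-3})=O(1/T)$ in expectation.

*Step 2: the losses telescope.* Take $F=Z+\sum_{s\in I,\,s<t}Y_s$, and suppose that it is good. By (8), the function $\tau\mapsto\Lambda(F+\tau b_t)$ has second derivative at most $16T^{-5}$ on $[0,1]$. Thus

$$\operatorname{Re}\mu_{F+b_t}(b_t)\le\Lambda(F+b_t)-\Lambda(F)+8T^{-5}.$$

Together with (7) and (9), this gives

$$p_t(y_t)\le\mathbb E_{\omega_t}\Lambda(F+Y_t)-\Lambda(F)+CT^{-5}.$$

Taking expectations and summing over the block, we obtain

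$$\mathbb E\sum_{t\in I}p_t(y_t)\le\mathbb E\hat\Lambda\Big(Z+\sum_{s\in I}Y_s\Big)-\Lambda(Z)+\frac{C|I|}T.\tag{10}$$

*Step 3: the noise cancels.* Replace $Y_t$ by $\bar Y_t$, one index at a time. For the replacement at $t$, consider the mixed sum

$$F=Z+\sum_{s\in I,\,s<t}\bar Y_s+\sum_{s\in I,\,s>t}Y_s.$$

It is independent of $(y_t,\omega_t)$. This is the step that fails for an adaptive adversary. If $F$ is good, the right side of (9) is affine in $y$. So $\hat\Lambda(F+Y_t)$ and $\hat\Lambda(F+\bar Y_t)$ have the same expectation given $F$. Each replacement therefore costs $O(1/T)$.

After all replacements, apply (6) with $\psi=0$ and $U=\sum_{s\in I}(\omega_s-1)(a_s-b_s)$. Here $\mathbb EU=0$ and $\mathbb E\,\nu(|\tilde U|^2)=3\sum_{s\in I}\operatorname{Var}_\nu(a_s-b_s)$. Then (10) becomes

$$\mathbb E\sum_{t\in I}p_t(y_t)\le\Lambda\Big(Z+\sum_{s\in I}a_s\Big)-\Lambda(Z)+6\sum_{s\in I}\operatorname{Var}_\nu(a_s-b_s)+\frac{C|I|}T.\tag{11}$$

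*Step 4: averaging over nodes.* Put

$$G=Z+\frac1n\sum_i\sum_{s\in I}a_{i,s},\qquad N=\frac1n\sum_i\sum_{s\in I}(y_{i,s}-a_{i,s}).$$

The next value of $Z$ is $G+N$. With centering now under $\mu_G$,

$$\begin{aligned}\frac1n\sum_i\Lambda\Big(Z+\sum_{s\in I}a_{i,s}\Big)&\overset{①}{\le}\Lambda(G)\overset{②}{=}\mathbb E\Lambda(G+N)+\mathbb E\log\mu_G(e^{-\tilde N})\\&\overset{③}{\le}\mathbb E\Lambda(G+N)+\frac{8v|I|}n.\end{aligned}$$

Here ① is the concavity of $\Lambda$ on real functions, and ② uses $\mathbb EN=0$. Step ③ uses Jensen's inequality and Lemma 2, with $n|I|$ functions, parameter $4v$ and $\theta=-1/n$. Average (11) over the nodes and sum over the blocks to finish the proof. ∎

**Lemma 2.** *Let $\nu$ be a fixed probability measure. Let $\psi_1,\dots,\psi_m$ be independent, bounded, mean-zero random functions whose realizations are $v$-sub-Gaussian under $\nu$. If $m\theta^2v\le1/4$, then*

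$$\mathbb E\,\nu\big(e^{\theta\sum_j\tilde\psi_j}\big)\le e^{2m\theta^2v}.$$

*Proof.* Fix a point $x$. The inequality $e^u\le u+e^{u^2}$, followed by the arithmetic–geometric mean inequality and Jensen's inequality, gives

$$\mathbb Ee^{\theta\sum_j\tilde\psi_j(x)}\le\prod_j\mathbb Ee^{\theta^2\tilde\psi_j(x)^2}\le\frac1m\sum_j\mathbb Ee^{m\theta^2\tilde\psi_j(x)^2}.$$

Let $\gamma$ be a standard normal variable and put $r=m\theta^2$. Every realization of $\psi_j$ satisfies

$$\nu(e^{r\tilde\psi_j^2})=\mathbb E_\gamma\,\nu(e^{\sqrt{2r}\gamma\tilde\psi_j})\le\mathbb E_\gamma e^{rv\gamma^2}=(1-2rv)^{-1/2}\le e^{2rv}.$$

Integrating the first inequality with respect to $\nu$ proves the claim. ∎

**Lemma 3** (Standard; it follows from the logarithmic Sobolev inequality in [Bobkov and Ledoux, 2000])**.** *Let $\nu$ have density proportional to $e^{-F(\mathbf x)-\|\mathbf x\|^2/(2v)}$ on a convex body, with $F$ convex. Then every $1$-Lipschitz function is $v$-sub-Gaussian under $\nu$, and every Lipschitz function $\psi$ satisfies $\operatorname{Var}_\nu(\psi)\le v\,\nu(\|\nabla\psi\|^2)$.*

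## References

S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 2000.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 2012.

[DOO] Decentralized Online Optimization. Manuscript, December 23, 2018.

S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

V. Kanade, Z. Liu, and B. Radunović. Distributed non-stochastic experts. arXiv:1211.3212, 2012.

A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.

S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association*, 2002.

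K. K. Patel, L. Wang, A. Saha, and N. Srebro. Federated online and bandit convex optimization. *ICML*, 2023. arXiv:2311.17586.

H. Sahu, P. Jawanpuria, and P. Sharma. FedSEA: Achieving benefit of parallelization in federated online learning. arXiv:2604.19336, 2026.

Y. Wan, G. Wang, W.-W. Tu, and L. Zhang. Projection-free distributed online learning with sublinear communication complexity. *JMLR*, 2022. arXiv:2103.11102.

Y. Zhao, C. Yu, P. Zhao, H. Tang, S. Qiu, and J. Liu. Decentralized online learning: Take benefits from others' data without sharing your own to track global trend. arXiv:1901.10593, 2019.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
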